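# Stability of Lagrange multipliers and transport densities

Claude

*Autonomous unpublished manuscript*

**Keywords:** Lagrange multipliers; non-constant gradient constraints; transport densities; quantitative stability

**Abstract**

We study the Lagrange multiplier $\lambda^\delta$ of the variational inequality with coercivity constant $\delta\in[0,1]$, source $f$ and constraint $|\nabla u|\le g$, in a smooth bounded open subset of $\mathbb R^d$, $d\ge2$. For $\delta=0$ it is the Monge–Kantorovich transport density.

If $g\in W^{2,\infty}$ is positive and $f\in BV\cap L^2$, we prove that a perturbation of size $\eta$ of $(\delta,f,g)$ changes the multiplier by $O(\sqrt\eta)$ in the bounded Lipschitz norm. The estimate is uniform down to $\delta=0$, the perturbed data need no regularity, and the exponent is optimal for perturbations of $g$. In the same norm $\lambda^\delta-\lambda^0=O(\sqrt\delta)$, and $\lambda^\delta-\lambda^0=O(\delta)$ if $|f|$ is bounded away from zero. For $f\in L^2$ we obtain an explicit modulus of continuity.

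If $g$ is smooth and $f$ is bounded, we prove that the transport density is strongly stable in $L^1$ under $L^1$ perturbations of $f$, and that $\lambda^\delta\to\lambda^0$ strongly in $L^q$ for every $q<\infty$. Neither the convexity of the domain nor a sign of $\Delta g^2$ is assumed.

## 1 Introduction

Let $\Omega$ be a bounded open subset of $\mathbb R^d$, $d\ge2$, with smooth boundary. Given $\delta\ge0$, a source $f$ and a threshold $g\ge g_0>0$, we consider the problem of finding $(\lambda,u)$ such that

$$-\nabla\cdot(\lambda\nabla u)=f,\quad |\nabla u|\le g,\quad \lambda\ge\delta,\quad(\lambda-\delta)(|\nabla u|-g)=0\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega. \tag{1}$$

For $\delta>0$ this is the elastic-plastic torsion problem, whose multiplier was studied by Brezis [4]. For $\delta=0$ it is the Monge–Kantorovich system for the metric $g^2|dx|^2$, with free transport to the boundary, and $\lambda$ is the transport density.

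We use the formulation with charges of [2, 17]. Let $W_0^{1,\infty}(\Omega)$ be the space of Lipschitz functions vanishing on $\partial\Omega$. A solution is a pair $(\lambda,u)\in L^\infty(\Omega)'\times W_0^{1,\infty}(\Omega)$ with $|\nabla u|\le g$, $\lambda\ge\delta$ and

$$\langle\lambda-\delta,g^2-|\nabla u|^2\rangle=0,\qquad\langle\lambda,\nabla u\cdot\nabla v\rangle=\int_\Omega fv\quad\forall v\in W_0^{1,\infty}(\Omega).$$

This also makes sense when $f$ is a finite measure. Solutions exist for $f\in L^2(\Omega)$ and $g\in L^\infty(\Omega)$ [17, Theorem 5].

Azevedo and Santos [2] connected the two problems. For $f\in L^\infty(\Omega)$, $g\in\mathscr C^2(\overline\Omega)$ and $\Delta g^2\le0$, they proved that a subsequence of the multipliers $\lambda^\delta$ converges weakly in $L^q(\Omega)$ to a transport density as $\delta\to0$. Without the sign condition they obtained weak convergence in the space of charges. Two questions remain: how fast is the convergence, and is it strong?

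Both are questions about the stability of the transport density. Its uniqueness was proved by Ambrosio [1] and by Feldman and McCann [13], and its summability was studied in [12, 8, 11], among others. Uniqueness gives weak stability, without a rate. The density may fail to be of bounded variation [10], so compactness does not follow from a derivative estimate of that kind. For the quadratic cost, quantitative stability was proved by Delalande and Mérigot [7] and strong second order stability by De Philippis and Figalli [9]. Those proofs rely on the strict convexity of the cost, and we know of no counterpart of either result for the transport density. We prove both here, in every dimension.

For a measure or a charge $\mu$, and for $f\in L^2(\Omega)$, set

$$\|\mu\|_*=\sup\big\{\langle\mu,\psi\rangle:\ \psi:\mathbb R^d\to[-1,1],\ \operatorname{Lip}\psi\le1\big\},$$

$$\omega_f(\eta)^2=\eta+\inf_{h\in\mathscr D(\Omega)}\Big(\|f-h\|_{L^2}^2+\eta\|\nabla h\|_{L^1}\Big).$$

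Then $\omega_f(\eta)\to0$ as $\eta\to0$, and $\omega_f(\eta)^2/\eta$ is nonincreasing. Moreover,

$$\omega_f(\eta)^2\le C\big(1+\|f\|_{BV}\big)\,\eta\qquad\text{if } f\in BV(\Omega)\cap L^2(\Omega).$$

Our main results are the following.

**Theorem 1.1.** *Let $f\in L^2(\Omega)$, $g\in W^{2,\infty}(\Omega)$, $g\ge g_0>0$ and $0\le\delta\le1$, and let $(\lambda,u)$ solve (1). There is a constant $C$, depending only on $\Omega$, $g_0$, $\|g\|_{W^{2,\infty}}$ and $\|f\|_{L^2}$, such that the following holds for $0\le\eta\le\min\{1,g_0/2\}$.*

a) *Let $(\hat\lambda,\hat u)$ solve (1) with $\hat\delta\ge0$, a finite measure $\hat f$ and $\hat g\in L^\infty(\Omega)$. Then*

$$|\delta-\hat\delta|+\|f-\hat f\|_*+\|g-\hat g\|_{L^\infty}\le\eta\quad\Longrightarrow\quad\|\lambda-\hat\lambda\|_*\le C\,\omega_f(\eta).$$

b) *Let $\delta=0$ and let $\sigma\in L^1(\Omega)^d$ satisfy $-\nabla\cdot\sigma=f$. Then*

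$$\int_\Omega g|\sigma|\le\int_\Omega fu+\eta\quad\Longrightarrow\quad\big\|\lambda-|\sigma|/g\big\|_*\le C\,\omega_f(\eta).$$

Taking $\eta=0$, all multipliers of (1) define the same measure, which we denote by $\lambda^\delta$. For $f\in BV(\Omega)\cap L^2(\Omega)$, part b) says that the cost in Beckmann's minimal flow problem grows quadratically away from the transport density. It therefore turns the duality gap of any approximation into an error bound.

**Theorem 1.2.** *Under the assumptions of Theorem 1.1, $\|\lambda^\delta-\lambda^0\|_*\le C\omega_f(\delta)$ for small $\delta$. If also $f\in BV(\Omega)$, then*

$$\|\lambda^\delta-\lambda^0\|_*\le C\sqrt\delta,\qquad\text{and}\qquad\|\lambda^\delta-\lambda^0\|_*\le C\delta\quad\text{if }\operatorname{ess\,inf}|f|>0,$$

*with constants depending on $\Omega$, $f$ and $g$.*

**Theorem 1.3.** *Let $g\in\mathscr C^\infty(\overline\Omega)$ be positive and let $f\in L^\infty(\Omega)$. Then $\lambda^0$ is a function, and:*

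a) *if $f_j\to f$ in $L^1(\Omega)$ and $(\lambda_j,u_j)$ solves (1) with data $(0,f_j,g)$ and $\lambda_j\in L^1(\Omega)$, then $\lambda_j\to\lambda^0$ strongly in $L^1(\Omega)$;*

b) *$\lambda^\delta\to\lambda^0$ strongly in $L^q(\Omega)$ as $\delta\to0$, for every $q<\infty$.*

We do not obtain a rate in the strong norms, and we do not claim that the rates in Theorem 1.2 are optimal.

The multiplier is the derivative of the optimal value with respect to the constraint, so Theorem 1.1 amounts to a bound on a second derivative. That second derivative is the minimum of a quadratic form. We test it with a function obtained by integrating along characteristics in phase space. The energy of this function is exactly the one controlled by the integral identity of [8, 2]. For Theorem 1.3 we exclude oscillations of the Hessian of the potential. The tools are the mass balance on each ray and the Alexandrov–Bakelman–Pucci inequality with its sharp constant.

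Section 2 introduces an approximating problem. Theorems 1.1 and 1.2 are proved in Section 3 and Theorem 1.3 in Section 4. Section 5 shows that the exponent $1/2$ in Theorem 1.1 is optimal.

## 2 The approximating problem

We write $G=g^2/2$. In this section $0<\delta\le2$, $f$ is smooth, and $G$ is a smooth function on $\mathbb R^d$ with

$$G\ge c_0>0,\qquad\|G\|_{W^{2,\infty}(\mathbb R^d)}\le C_0. \tag{2}$$

Constants depend only on $\Omega$, $c_0$, $C_0$ and $\|f\|_{L^2}$.

Fix a smooth nondecreasing function $\vartheta$ that vanishes for $s\le0$, equals $e^{-1/s}$ for $0<s<\frac12$, and is constant for $s\ge1$. Let $\Phi_\varepsilon(s)=\varepsilon^{-1}\int_0^s\vartheta$, with $0<\varepsilon<1$, and

$$V^\varepsilon(G)=\max_{v\in H_0^1(\Omega)}\int_\Omega\Big(fv-\tfrac\delta2|\nabla v|^2-\Phi_\varepsilon\big(\tfrac12|\nabla v|^2-G\big)\Big).$$

For the maximizer $u$, put

$$H=\tfrac12|\nabla u|^2-G,\qquad k=\delta+\Phi_\varepsilon'(H),\qquad k'=\Phi_\varepsilon''(H).$$

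Then $-\nabla\cdot(k\nabla u)=f$. This equation is uniformly elliptic and is linear for large gradients, so $u\in\mathscr C^\infty(\overline\Omega)$ [16]. The choice of $\vartheta$ gives

$$k'H^2\le Ck,\qquad k\le\delta+Ck|\nabla u|^2,\qquad k'=0\ \text{ unless }0<H<1. \tag{3}$$

**Lemma 2.1.** *If $\varepsilon$ is small, depending on $\|f\|_{L^\infty}$, then*

$$\|u\|_{L^\infty}+\|\nabla u\|_{L^2}+\int_\Omega k(1+|\nabla u|^2)\le C,\qquad\int_{\{H>2\}}|\nabla u|^2\le C\varepsilon.$$

*Proof.* Since $V^\varepsilon\ge0$, we have $\int\Phi_\varepsilon(H)\le\int fu\le C\|\nabla u\|_{L^2}$. Also $\Phi_\varepsilon(s)\ge c(s-1)/\varepsilon$. This bounds $\|\nabla u\|_{L^2}$ and gives the last inequality. Next, $\int k|\nabla u|^2=\int fu\le C$, and (3) bounds $\int k$.

Finally, assume $\Omega\subset\{0<x_1<R\}$ and let $z=Lx_1-x_1^2$, with $L$ so large that $z\ge0$ and $\frac12|\nabla z|^2\ge G+1$ in $\Omega$. The operator applied to $z$ equals $2(\delta+\vartheta(1)/\varepsilon)\ge\|f\|_{L^\infty}$. By comparison, $|u|\le z$. □

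The next lemma uses the integration by parts of [8] and [2, Lemma 2.5], with exponent $q=1$. For this exponent the sign of $\Delta g^2$ plays no role.

**Lemma 2.2.** *Let $D=\int_\Omega\big(k|D^2u|^2+k'|\nabla H|^2\big)$. For $\varepsilon$ as above and every $h\in\mathscr D(\Omega)$,*

$$D\le C\Big(1+\delta^{-1}\|f-h\|_{L^2}^2+\|\nabla h\|_{L^1}+\sqrt\varepsilon\,\|\nabla h\|_{L^2}\Big).$$

*Proof.* Multiply the equation by $-\Delta u$ and integrate by parts twice. Let $\boldsymbol n$ be the outward normal and $\mathcal H$ the sum of the principal curvatures of $\partial\Omega$. Using $D^2u\,\nabla u=\nabla H+\nabla G$ and $\nabla k=k'\nabla H$, we obtain

$$D=-\int_\Omega f\Delta u+\int_\Omega k\Delta G-\int_{\partial\Omega}k\Big(\frac{\partial G}{\partial\boldsymbol n}+\mathcal H|\nabla u|^2\Big).$$

Let $N$ be a smooth extension of $\boldsymbol n$. Since $\nabla u$ is normal on $\partial\Omega$,

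$$\int_{\partial\Omega}k|\nabla u|^2=\int_\Omega\nabla\cdot\big((N\cdot\nabla u)\,k\nabla u\big)\le\int_\Omega\Big(C|f||\nabla u|+Ck|\nabla u|\big(|\nabla u|+|D^2u|\big)\Big)\le C+C\sqrt D.$$

By (3), this controls the whole boundary term. Lastly,

$$-\int_\Omega f\Delta u=-\int_\Omega(f-h)\Delta u+\int_\Omega\nabla h\cdot\nabla u\le C\|f-h\|_{L^2}\sqrt{D/\delta}+C\|\nabla h\|_{L^1}+C\sqrt\varepsilon\|\nabla h\|_{L^2},$$

by Lemma 2.1. Young's inequality concludes the proof. □

We record the information on the limit that is needed later. Estimates of $D^2u^\delta$ go back to Brezis and Stampacchia [5].

**Lemma 2.3.** *Under the assumptions of Theorem 1.1, with $\delta>0$, problem (1) has a solution $(\lambda^\delta,u^\delta)\in L^1(\Omega)\times H^2(\Omega)$. If $E_\delta=\{|\nabla u^\delta|<g\}$, then*

$$\delta^2\|D^2u^\delta\|_{L^2}^2+\int_{E_\delta}f^2\le C\omega_f(\delta)^2.$$

*Proof.* Take smooth $f_j\to f$ in $L^2$, smooth $G_j\to G$ uniformly satisfying (2), and $\varepsilon_j\to0$ fast enough. By Lemma 2.2, $\limsup D_j\le C\omega_f(\delta)^2/\delta$. So, along a subsequence, $u_j\rightharpoonup u^\delta$ in $H^2$ and $\nabla u_j\to\nabla u^\delta$ a.e. Since $\int\Phi_{\varepsilon_j}(H_j)\le C$, we have $|\nabla u^\delta|\le g$.

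Test the equation with $u_j\log(1+k_j)$ and use $\nabla u_j\cdot\nabla k_j=-f_j-k_j\Delta u_j$. With (3), this gives $\int k_j\log(1+k_j)\le C+C\sqrt{D_j}$. Thus $k_j$ and $k_j\nabla u_j$ are equi-integrable, and $k_j\rightharpoonup\lambda^\delta$ in $L^1$ for a subsequence. By Egorov's theorem we can pass to the limit in the equation and in $(k_j-\delta)H_j^-=0$.

Finally, $f_j=-\delta\Delta u_j$ in $\{H_j<0\}$, and Fatou's lemma bounds $\int_{E_\delta}f^2$. □

## 3 Stability of the Lagrange multiplier

Define

$$V_{\delta,f}(G)=\sup\Big\{\int_\Omega fv-\frac\delta2\int_\Omega|\nabla v|^2:\ v\in W_0^{1,\infty}(\Omega),\ \tfrac12|\nabla v|^2\le G\Big\}.$$

We omit $f$ when it is fixed. Competitors are uniformly Lipschitz, and a competitor for $G$ becomes one for $\hat G$ after multiplication by $1-C\|G-\hat G\|_{L^\infty}$. Hence

$$|V_{\delta,f}(G)-V_{\hat\delta,\hat f}(\hat G)|\le C\big(|\delta-\hat\delta|+\|f-\hat f\|_*+\|G-\hat G\|_{L^\infty}\big), \tag{4}$$

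as long as the data stay bounded in these norms and $G,\hat G$ stay away from zero.

Let $(\lambda,u)$ solve (1), and let $\frac12|\nabla v|^2\le G+\psi$. Then

$$\int_\Omega fv-\frac\delta2\int_\Omega|\nabla v|^2\le\tfrac12\langle\lambda,|\nabla u|^2\rangle+\tfrac12\langle\lambda-\delta,|\nabla v|^2\rangle\le\tfrac12\langle\lambda,|\nabla u|^2\rangle+\langle\lambda-\delta,G+\psi\rangle,$$

with equality for $v=u$ and $\psi=0$. Therefore $u$ is a maximizer and

$$V_\delta(G+\psi)\le V_\delta(G)+\langle\lambda-\delta,\psi\rangle. \tag{5}$$

From now on $f$ and $g$ are as in Theorem 1.1, and $t_0=\min\{1,g_0^2/16\}$. The main step is an inequality in the direction opposite to (5).

**Proposition 3.1.** *If $0<\delta\le2$, $|\psi|\le1$, $\operatorname{Lip}\psi\le1$ and $0<t\le t_0$, then*

$$2V_\delta(G)-V_\delta(G+t\psi)-V_\delta(G-t\psi)\le Ct^2\,\frac{\omega_f(\delta)^2}{\delta}.$$

*Proof.* Extend $G$ to $\mathbb R^d$. By (4) we may assume that $f$ and $G$ are smooth. Mollifying $\psi$ at scale $t$ changes the left-hand side by at most $Ct^2$. So we may also assume that $\psi$ is smooth and $t|D^2\psi|\le C$. Then $G_s=G+s\psi$ satisfies (2) uniformly for $|s|\le t$.

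Let $\phi(s)=V^\varepsilon(G_s)$, and let $u,H,k,k'$ correspond to $G_s$. By the implicit function theorem, $u$ depends smoothly on $s$ in $\mathscr C^{2,\alpha}(\overline\Omega)$. We have $\phi'=\int\Phi_\varepsilon'(H)\psi$. The derivative $\dot u$ satisfies

$$\int_\Omega k\nabla\dot u\cdot\nabla w+k'(\nabla u\cdot\nabla\dot u-\psi)\,\nabla u\cdot\nabla w=0\qquad\forall w\in H_0^1(\Omega).$$

Since $\phi''=\int k'(\nabla u\cdot\nabla\dot u-\psi)\psi$, it follows that

$$-\phi''(s)=\min_{w\in H_0^1(\Omega)}\int_\Omega k|\nabla w|^2+k'(\nabla u\cdot\nabla w-\psi)^2. \tag{6}$$

We construct a competitor. Given $(x,p,z)\in\mathbb R^d\times\mathbb R^d\times\mathbb R$, solve

$$\xi'=\frac{\pi}{2G_s(\xi)},\qquad\pi'=\frac{\nabla G_s(\xi)}{2G_s(\xi)},\qquad(\xi,\pi)(z)=(x,p),$$

and set

$$W(x,p,z)=\int_0^z\frac{\psi(\xi(r))}{2G_s(\xi(r))}\,dr.$$

Then

$$p\cdot W_x+\nabla G_s\cdot W_p+2G_sW_z=\psi,\qquad W(x,p,0)=0.$$

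By (2) and Gronwall's lemma, $W$ and its first derivatives are uniformly bounded for bounded $(p,z)$. Only the Lipschitz norm of $\psi$ enters this bound.

Let $\chi\in\mathscr D(\mathbb R^d)$ equal $1$ on $\{|p|^2\le2(C_0+1)\}$, and put

$$w=\chi(\nabla u)\,W(x,\nabla u,u).$$

This function vanishes on $\partial\Omega$ because $u$ does. By Lemma 2.1, $|\nabla w|\le C(1+|D^2u|)$. Where $k'\ne0$, the cut-off equals $1$ near $\nabla u$, and

$$\nabla u\cdot\nabla w=\nabla u\cdot W_x+W_p\cdot(\nabla H+\nabla G_s)+2(H+G_s)W_z=\psi+W_p\cdot\nabla H+2HW_z.$$

Therefore (6) and (3) give

$$-\phi''(s)\le C\int_\Omega\Big(k(1+|D^2u|^2)+k'|\nabla H|^2+k'H^2\Big)\le C(1+D).$$

Integrate twice in $s$ and apply Lemma 2.2. As $\varepsilon\to0$, we have $V^\varepsilon\to V_\delta$, by weak compactness in $H^1_0(\Omega)$ and convexity. Taking the infimum over $h$ ends the proof. □

We call $\mu$ an *$\eta$-supergradient of $V_\delta$* if

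$$V_\delta(G+\psi)\le V_\delta(G)+\langle\mu,\psi\rangle+\eta\qquad\text{for all Lipschitz }\psi\text{ with }|\psi|\le t_0.$$

**Corollary 3.2.** *Let $0\le\delta\le1$, $0<\eta\le1$ and $M\ge1$. Any two $M\eta$-supergradients $\mu_1,\mu_2$ of $V_\delta$ satisfy $\|\mu_1-\mu_2\|_*\le CM\omega_f(\eta)$.*

*Proof.* By (4), both are $CM\eta$-supergradients of $V_{\delta+\eta}$. Use the definition for $\mu_1$ with $-t\psi$ and for $\mu_2$ with $t\psi$, and add. Proposition 3.1 gives

$$t\langle\mu_1-\mu_2,\psi\rangle\le Ct^2\frac{\omega_f(\delta+\eta)^2}{\delta+\eta}+CM\eta\le Ct^2\frac{\omega_f(\eta)^2}{\eta}+CM\eta.$$

Take $t=t_0\,\eta/\omega_f(\eta)\le t_0$. □

**Proof of Theorem 1.1.** It is enough to consider $\eta>0$. By (5), $\lambda-\delta$ is a $0$-supergradient of $V_\delta$.

In case a), inequality (5) for the perturbed problem and (4) show that $\hat\lambda-\hat\delta$ is a $C\eta$-supergradient of $V_\delta$.

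In case b), if $\frac12|\nabla v|^2\le G+\psi$, then

$$\int_\Omega fv\le\int_\Omega|\sigma|\sqrt{g^2+2\psi}\le\int_\Omega g|\sigma|+\int_\Omega\psi\frac{|\sigma|}g.$$

So $|\sigma|/g$ is an $\eta$-supergradient of $V_0$. In both cases Corollary 3.2 applies. □

**Proof of Theorem 1.2.** The first two estimates are contained in Theorem 1.1. For the last one, let $\frac12|\nabla v|^2\le G+\psi$. Then

$$\int_\Omega fv\le\int_\Omega\lambda^\delta\big(\tfrac12|\nabla u^\delta|^2+G+\psi\big)=\int_\Omega fu^\delta+\delta\int_{E_\delta}\big(G-\tfrac12|\nabla u^\delta|^2\big)+\int_\Omega\lambda^\delta\psi.$$

Since $\int fu^\delta\le V_0(G)$, the function $\lambda^\delta$ is a $C\delta|E_\delta|$-supergradient of $V_0$. If $f\in BV(\Omega)$ and $\operatorname{ess\,inf}|f|>0$, Lemma 2.3 gives $|E_\delta|\le C\delta$. Now apply Corollary 3.2 with $\eta=\delta^2$. □

## 4 Strong convergence to the transport density

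In this section $g$ is smooth, and we extend it to a smooth positive function that is constant outside a compact set. Distances, gradients, Hessians and volumes refer to the metric $g^2|dx|^2$, unless otherwise stated. After replacing $\lambda$ by $g^{2-d}\lambda$ and $f$ by $g^{-d}f$, problem (1) with $\delta=0$ becomes the same problem with constraint $|\nabla u|\le1$. We put $n=d-1$.

We recall the standard description of transport rays; see [14], [15, Theorems 1.4 and 1.5] and, for the Jacobian, [6]. Let $u$ be $1$-Lipschitz and zero outside $\Omega$. A *ray* is a maximal open geodesic arc along which $u$ increases with unit speed.

**(R1)** On a ray, $u$ is differentiable and $\nabla u$ is the unit tangent. So rays are disjoint, lie in $\Omega$, and have at most one end on $\partial\Omega$. Let $T$ be their union. We write the ray through $x\in T$ as $\gamma_x(t)$, $-a(x)<t<b(x)$, with $\gamma_x(0)=x$. For $s>0$, the function

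$$v^s(x)=\sup_{y,\ r\ge s}\Big(u(y)-\frac{\operatorname{dist}(x,y)^2}{2r}-\frac r2\Big)$$

is locally semiconvex, with a constant independent of $u$, and equals $u$ on $\{b\ge s\}$. Thus $S=\operatorname{Hess}v^s$ is defined a.e. in $T$, independently of small rational $s$, and $S\nabla u=0$.

**(R2)** In a parallel orthonormal frame normal to $\gamma_x$, let $Y(x,\cdot)$ be the $n\times n$ solution of the Jacobi equation

$$Y''+RY=0, \tag{7}$$

with $Y(0)=I$ and $Y'(0)=S(x)$. For a.e. $x\in T$, we have $J(x,t)=\det Y(x,t)>0$ on the ray, and $S=Y'Y^{-1}$ a.e. along it. The volume on $T$ disintegrates into measures on the rays, with densities proportional to $J(x,\cdot)$. In particular, $x\mapsto\gamma_x(t)$ is injective on $\{-a<t<b\}$ and has Jacobian $J(\cdot,t)$.

**(R3)** Let $h\in L^1$ have compact support and mean zero, and suppose that $u$ maximizes $\int hv$ among $1$-Lipschitz functions. Then $h=0$ a.e. outside $T$, and $\int hJ\,dt=0$ on a.e. ray.

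We also use the Riccati comparison. If a solution of (7) is invertible on a bounded interval $(t',t'')$ and $Y'Y^{-1}$ is symmetric, then

$$-C-\frac1{t''-t}\le Y'Y^{-1}\le C+\frac1{t-t'}. \tag{8}$$

The following lemma is a version of well-known facts [12, 13, 11].

**Lemma 4.1.** *Let $(\lambda,u)$ solve (1) with $\delta=0$ and $\lambda,f\in L^1(\Omega)$. Then $\lambda=f=0$ a.e. outside $T$. On a.e. ray, $m=\lambda J$ is absolutely continuous, satisfies $m'=-fJ$, and vanishes at each end lying in $\Omega$. Moreover $\lambda\le\mathcal T|f|$, for a positive linear operator $\mathcal T$ whose norms on $L^1$ and $L^\infty$ are bounded in terms of $\Omega$ and $g$.*

*Proof.* For $0\le\varphi\in\mathscr D(\Omega)$, put $h=\varphi f-\lambda\langle\nabla u,\nabla\varphi\rangle$. For $1$-Lipschitz $v$,

$$\int hv=\int\varphi\lambda\langle\nabla u,\nabla v\rangle\le\int\varphi\lambda=\int hu.$$

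Applying (R3) for a countable dense family of functions $\varphi$ gives the first assertions.

Let $I(x)$ be the interval from $0$ to the nearer end of the ray. If one end is on $\partial\Omega$, use the other end instead. Set $\mathcal Th(x)=\int_{I(x)}h(\gamma_x(t))J(x,t)\,dt$. Then $\lambda\le\mathcal T|f|$, and $\mathcal T$ is bounded on $L^1$ by Fubini's theorem on each ray.

For the $L^\infty$ bound it suffices that $J(x,\cdot)\le C$ on $I(x)$. If both ends are in $\Omega$, this follows from (8). Otherwise $u=\pm\operatorname{dist}(\cdot,\partial\Omega)$ on the ray. This distance is uniformly semiconcave in $\Omega$, so $\pm S\le C$ a.e. on such rays, which gives the bound. □

Write $\det^+X=\det X$ if $X\ge0$, and $\det^+X=0$ otherwise. The next lemma is a Euclidean statement. It is a form of Šverák's quasiconvexity of $\det^+$ on symmetric matrices [18].

**Lemma 4.2.** *Let $v_j\to v$ uniformly, with $v_j$ uniformly semiconvex, and let $N$ be a symmetric matrix. Every weak-$*$ limit of $\det^+(N-D^2v_j)$ is at least $\det^+(N-D^2v)$ a.e.*

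*Proof.* The functions $\phi_j=\frac12Nx\cdot x-v_j$ are semiconcave and converge to some $\phi$. Let $x_0$ be a Lebesgue point of the weak-$*$ limit at which $\phi$ is twice differentiable, with $A=D^2\phi(x_0)>0$. Fix $0<\theta<1$.

For small $r$, and then large $j$, the function $\phi_j-p\cdot x$ attains its minimum over $\overline B_r(x_0)$ in the interior, for every $p\in\nabla\phi(x_0)+\theta AB_r(0)$. On this contact set $\nabla\phi_j$ is locally Lipschitz and $D^2\phi_j\ge0$ a.e. The area formula gives

$$\int_{B_r(x_0)}\det{}^+D^2\phi_j\ge\theta^d\det A\,|B_r|.$$

Let $j\to\infty$, $r\to0$ and $\theta\to1$. □

The key lemma concerns a single ray. Near a point where the flux starts, it shows that mass balance forces the determinant in Lemma 4.2 to be almost no larger than its unperturbed value.

**Lemma 4.3.** *Let $Y$ solve (7) on $[0,c]$, with $J=\det Y>0$ and $Y'Y^{-1}$ symmetric in $(0,c)$. Let $f\in L^\infty(0,c)$ be such that $m(t)=-\int_0^tfJ>0$ in $(0,c)$. For $\tau\in(0,c)$ and a symmetric matrix $X$, let $Y_X$ solve (7) with $Y_X(\tau)=Y(\tau)$ and $Y_X'(\tau)=Y'(\tau)+XY(\tau)$. Set*

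$$J_X=\det Y_X,\qquad q_X(t)=-\int_\tau^tfJ_X.$$

*Fix $t_1\in(0,c)$ and $\kappa>0$. Every interval $(0,\tau_0)$ contains a set of positive measure of points $\tau$ such that $f(\tau)<0$ and some matrix $Q>0$ has the following property. If*

$$X\le Q,\qquad\tau<\beta\le c,\qquad J_X>0\ \text{ in }[\tau,\beta),\qquad q_X(\beta)\le0, \tag{9}$$

*then*

$$\beta>t_1,\qquad|J_X/J-1|\le\kappa\ \text{ in }[\tau,t_1],\qquad\det(Q-X)\le(1+\kappa)\det Q.$$

*Proof.* We may assume that $\kappa$ is small, and it suffices to obtain the conclusions with $C(n)\kappa$ in place of $\kappa$. Other constants may depend on the data of the lemma, but not on $\tau$, $X$ or $\beta$. The symbol $o(1)$ refers to $\tau\to0$.

*Step 1: normalization.* Suppose first that $m(c)=0$. Put $r(t)=\min\{t,c-t\}$ and $\Gamma=(Y^TY)^{-1}$. By (8), and since $JY^{-1}$ is the adjugate of $Y$,

$$|Y^{-1}|\le C/r,\qquad J|Y^{-1}|\le C,\qquad m\le CrJ,\qquad m|\Gamma|\le C. \tag{10}$$

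Multiply $Y$ on the right by a constant matrix of determinant one, and $f$ by a positive constant, so that $\int_0^cm\Gamma=I$. Increase $t_1$ and choose $t_*\in(0,t_1/4)$ so that

$$\int_{t_1}^cm\operatorname{tr}\Gamma\le\kappa,\qquad\int_{t_*}^{t_1}m\Gamma\ge(1-2\kappa)I.$$

If $m(c)>0$, we skip this normalization and use (10) only in $(0,t_1]$.

From now on we write $X$ for $Y(\tau)^TXY(\tau)$, and likewise for $Q$. This does not affect the statement. Reduction of order gives

$$Y_X=Y(I+BX),\qquad B(t)=\int_\tau^t\Gamma.$$

We choose $Q=\varepsilon I$, with $\varepsilon=m(\tau)/\kappa$. The matrix $YB\,Y(\tau)^T$ solves (7) with data $(0,I)$ at $\tau$, so it is bounded. By (10), $\varepsilon|Y(\tau)^{-1}|\le C\tau$. Hence

$$|B|\le C/\tau\ \text{ and }\ \varepsilon|B|=o(1)\ \text{ in }[\tau,t_1],\qquad J_Q-J=o(1)\ \text{ in }[\tau,c]. \tag{11}$$

*Step 2: choice of $\tau$.* The function $\rho=J_Q/J=\det(I+\varepsilon B)$ is increasing, and $\rho'\le\varepsilon\rho\operatorname{tr}\Gamma$. For small $\tau$ we thus have $m\rho'\le C_1\varepsilon$ in $[\tau,t_1]$. Put $L=2C_1/\kappa$, and consider the points $\tau$ such that

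$$m(t)e^{-Lt}\ge m(\tau)e^{-L\tau}\qquad\text{for all }t\in[\tau,t_1].$$

The Lipschitz function $me^{-Lt}$ takes every small positive value for the last time in $(0,t_1]$ at such a point. So these points have positive measure in every interval $(0,\tau_0)$. At almost all of them $m'\ge Lm>0$, that is, $f<0$. For such $\tau$ and $t\in(\tau,t_1]$,

$$q_Q(t)=m(t)\rho(t)-m(\tau)-\int_\tau^tm\rho'\ge C_1\varepsilon(t-\tau)>0.$$

*Step 3: the ray is long.* Assume (9). Write $P=Q-X\ge0$ and $\tilde B=(I+\varepsilon B)^{-1}B$. Then $\tilde B'=(I+\varepsilon B)^{-1}\Gamma(I+\varepsilon B)^{-1}$. In $[\tau,\beta)$ define

$$\zeta=\frac{J_X}{J_Q}=\det(I-\tilde BP),\qquad\Pi=P^{1/2}\big(I-P^{1/2}\tilde BP^{1/2}\big)^{-1}P^{1/2}.$$

The matrix in parentheses starts at $I$, is nonincreasing and remains invertible. Hence $\Pi$ is nondecreasing, $\Pi\ge P$, and

$$-\zeta'=\zeta\operatorname{tr}(\tilde B'\Pi)\ge0,\qquad\zeta^{-1}=\det(I+\tilde B\Pi). \tag{12}$$

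Now $q_X(\beta)=q_Q(\beta)\zeta(\beta^-)+\int_\tau^\beta q_Q|\zeta'|$, and $\zeta(\tau)=1$. So $q_Q$ cannot be positive throughout $(\tau,\beta]$, and Step 2 gives $\beta>t_1$.

If $m(c)>0$, then by (11) also $q_Q=m+o(1)>0$ in $[t_1,c]$. In that case (9) is impossible and the lemma is proved. From now on $m(c)=0$.

*Step 4: an integral bound.* We claim that

$$\int_\tau^cm\rho'\le\varepsilon\big(n+2^n\kappa+o(1)\big).$$

The interval $[\tau,t_1]$ contributes at most $\varepsilon(n+o(1))$. On $[t_1,c)$, put $B_1=\int_{t_1}^t\Gamma$ and $\rho_1=\det(I+\varepsilon B_1)$. By (11), $I+\varepsilon B_1\le I+\varepsilon B\le2(I+\varepsilon B_1)$, so $\rho'\le2^n\rho_1'$.

The quotient $\rho_1'/\varepsilon$ decreases to $\operatorname{tr}\Gamma$ as $\varepsilon\downarrow0$. Also $m\rho_1'$ is integrable, by an integration by parts, because $J\rho_1$ is the determinant of a solution of (7) and $m\le CJ$. Dominated convergence proves the claim.

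Integrating by parts in $q_X(t)=\int_\tau^tm'\rho\zeta$, letting $t\uparrow\beta$, and using $q_X(\beta)\le0$ and $\rho\ge1$, we get

$$\int_\tau^\beta m|\zeta'|\le m(\tau)+\int_\tau^cm\rho'\le\varepsilon\big(n+(2^n+1)\kappa+o(1)\big). \tag{13}$$

*Step 5: conclusion.* Let $t_2=t_1/4$. Since $\beta>t_1$, the lower bound in (8) for $Y_X$ gives $\zeta(t_2)\ge J(\tau)/C$, and $\zeta\ge\zeta(t_2)/C$ in $[t_2,2t_2]$. Using (12) and (13) on this interval, we obtain

$$\zeta(t_2)\,|\Pi(t_2)|\le C\varepsilon. \tag{14}$$

By (10), this first gives $|\Pi(t_2)|\le C\varepsilon/J(\tau)\le C\tau$. Then (11) and (12) give $\zeta(t_2)^{-1}\le C$. Returning to (14), we find $|P|\le|\Pi(t_2)|\le C\varepsilon$.

By (11), both $\zeta$ and $J_X/J$ are now $1+o(1)$ in $[\tau,t_1]$. Moreover $\tilde B'=\Gamma+o(1)$ in $[t_*,t_1]$. So (12) and (13) yield

$$\big(1-2\kappa-o(1)\big)\operatorname{tr}P\le\varepsilon\big(n+(2^n+1)\kappa+o(1)\big).$$

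The arithmetic-geometric mean inequality gives $\det P\le(1+C(n)\kappa)\,\varepsilon^n$. □

**Proof of Theorem 1.3 a).** By Lemma 4.1, the sequence $\lambda_j$ is equi-integrable. Along a subsequence, $u_j\to u$ uniformly, $\lambda_j\rightharpoonup\lambda$ and $\lambda_j\nabla u_j\rightharpoonup\sigma$ in $L^1$, and $\sqrt{\lambda_j}\rightharpoonup\ell$ in $L^2$. We have $|\sigma|\le\lambda$ and

$$\int\lambda=\lim\int f_ju_j=\int fu=\int\langle\sigma,\nabla u\rangle.$$

Hence $\sigma=\lambda\nabla u$ and $(\lambda,u)$ solves (1). By Theorem 1.1, $\lambda=\lambda^0$.

It remains to prove that $\ell\ge\sqrt\lambda$ a.e., because then

$$\int\big(\sqrt{\lambda_j}-\sqrt\lambda\big)^2\longrightarrow2\int\lambda-2\int\ell\sqrt\lambda\le0.$$

We pass to further subsequences freely. Objects with index $j$ refer to $u_j$.

*Step 1: convergence along rays.* Since $|\nabla u|=1$ in $T$, we have $\nabla u_j\to\nabla u$ in $L^2(T)$, and we may assume convergence a.e. We may also assume $f_j\to f$ a.e. Let $T^-=T\cap\{f<0\}$. By Lemma 4.1, a.e. $x\in T^-$ belongs to $T_j$ for large $j$. Moreover $\gamma_x^j\to\gamma_x$ and $\limsup b_j(x)\le b(x)$.

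Define

$$M_jh(x)=\sup_{0<t\le b_j(x)}\frac{\int_0^t|h|J_j}{\int_0^tJ_j},$$

and define $M$ similarly from $u$. By (R2) and the one-dimensional maximal inequality, these operators are uniformly of weak type $(1,1)$.

Choose uniformly bounded Lipschitz functions $h_j$ with $\|h_j-f\|_{L^1}\le4^{-j}$. Then choose the subsequence so that

$$\|f_j-f\|_{L^1}+\operatorname{Lip}(h_j)\,\|\nabla u_j-\nabla u\|_{L^1(T)}\le4^{-j}.$$

By the Borel–Cantelli lemma, for a.e. $x\in T^-$,

$$M_j(f_j-h_j)(x)+M(f-h_j)(x)+\sup_{0\le t\le b_j}|h_j(\gamma_x^j(t))-h_j(\gamma_x(t))|\longrightarrow0. \tag{15}$$

We claim that $\liminf b_j(x)>0$ for a.e. $x\in T^-$. Suppose that $b_j(x)\to0$ along a subsequence. The upper ends then lie in $\Omega$, so $\int_0^{b_j}f_jJ_j=\lambda_j(x)\ge0$. On the other hand, (8) implies

$$\max_{[0,b_j]}J_j\le\frac C{b_j}\int_0^{b_j}J_j.$$

If $x$ is a Lebesgue point of $f$ on its ray, this and (15) give $\int_0^{b_j}f_jJ_j\big/\int_0^{b_j}J_j\to f(x)<0$, a contradiction.

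*Step 2: the Young measure.* On $\{\liminf b_j>s\}$ we eventually have $S_j=\operatorname{Hess}v_j^s$, and these Hessians are bounded in $L^1$ by semiconvexity. So a subsequence of $(S_j-S,b_j)$ generates a Young measure $(\nu_x)_{x\in T^-}$ of probabilities [3]. For a.e. $x$, its support consists of cluster points $(X,\beta)$ of the sequence at $x$. They satisfy $X\nabla u=0$ and $0<\beta\le b(x)$.

Let $J_X$ be the Jacobian along $\gamma_x$ with $S+X$ in place of $S$, and let $q_X(t)=-\int_0^tfJ_X$. Along a subsequence converging to $(X,\beta)$, we have $J_j\to J_X$ uniformly. By (8), $J_X>0$ in $[0,\beta)$. By (15),

$$-\int_0^{t_j}f_jJ_j\longrightarrow q_X(t)\qquad\text{whenever }t_j\le b_j,\ t_j\to t. \tag{16}$$

For a.e. $x\in T^-$ the following three properties hold.

(i) *In the support of $\nu_x$, either $q_X(\beta)\le0$, or $X=0$ and $\beta=b(x)$.*

If infinitely many of the upper ends are in $\Omega$, the first alternative follows from Lemma 4.1 and (16). Otherwise $u_j(x)=-\operatorname{dist}(x,\partial\Omega)=u(x)$ and $b_j(x)=b(x)$. The Hessians of $v_j^s$ and $v^s$ agree a.e. where the functions agree, so $X=0$.

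(ii) *For rational $t\in(0,b(x))$,*

$$\int_{\{\beta>t\}}q_X(t)^+\,d\nu_x\le m(x,t),\qquad\int_{\{\beta>t\}}\sqrt{q_X(t)^+J_X(t)}\,d\nu_x\le\ell(\gamma_x(t))J(x,t).$$

Indeed, let $\varphi\ge0$ be continuous and $p\in\{1,\frac12\}$. By (R2) and Lemma 4.1,

$$\int\varphi\lambda_j^p\ge\int_{T^-\cap\{b_j>t\}}\varphi(\gamma_x^j(t))\Big[\Big(-\int_0^tf_jJ_j\Big)^+\Big]^pJ_j(x,t)^{1-p}.$$

Pass to the lower limit, using (16) and lower semicontinuity for Young measures. The resulting inequality extends to Borel functions $\varphi\ge0$. Changing variables by $x\mapsto\gamma_x(t)$ gives (ii).

(iii) *For every $Q>0$ on the normal space, $\int\det^+(Q-X)\,d\nu_x\ge\det Q$.*

Apply Lemma 4.2 to $v_j^s$ in Euclidean coordinates, for all rational $s$ and $N$. By continuity, the resulting inequality for $\nu_x$ holds for all $N$. The Christoffel terms in the Hessians converge, since the gradients do. Choose $N-D^2v^s(x)$ to be the form that equals $Q$ on the normal space and $1$ on $\nabla u$.

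*Step 3: conclusion.* Fix a ray of $u$ outside a null family, and a component of $\{m>0\}$ on it. Shift the parameter so that this component is $(0,c)$. By (R1) and Lemma 4.1, $m$ vanishes at one of its ends. Steps 1 and 2 apply equally to $(-u_j,-f_j)$, so we may assume $m(0)=0$.

Take $\tau$ and $Q$ from Lemma 4.3, such that (i)–(iii) hold at the point $x$ with parameter $\tau$. We now measure $t$ and $\beta$ in the parameter of that lemma.

If $\nu_x(\beta>c)>0$, then $c$ is interior to the ray and $m(c)=0$. Letting $t\uparrow c$ in the first inequality of (ii), Fatou's lemma gives $q_X(c)\le0$ for $\nu_x$-a.e. such pair. Together with (i), this shows that $\nu_x$-a.e. pair with $X\le Q$ either satisfies (9) with $\min\{\beta,c\}$ in place of $\beta$, or has $X=0$ and $\beta\ge c$. In both cases the conclusions of Lemma 4.3 hold.

Since $\det^+(Q-X)$ vanishes unless $X\le Q$, property (iii) now implies

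$$\nu_x(X\le Q)\ge\frac1{1+\kappa}.$$

On this set, and for $\tau<t<t_1$, we have $\beta>t$, $J_X(t)\ge(1-\kappa)J(t)$ and $q_X(t)\ge m(t)-m(\tau)-\kappa\int_0^c|f|J$. The second inequality of (ii) yields

$$\ell(t)J(t)\ge\frac{\sqrt{1-\kappa}}{1+\kappa}\,\sqrt{J(t)\Big(m(t)-m(\tau)-\kappa\int_0^c|f|J\Big)^+}$$

whenever $t-\tau$ is rational.

The point $\tau$ ranges over a subset of $(0,\tau_0)$ of positive measure, and the rational translates of such a set cover almost all of $\mathbb R$. Letting $\tau_0\to0$, $\kappa\to0$ and $t_1\to c$, we obtain $\ell\ge\sqrt{m/J}=\sqrt\lambda$ a.e. in $(0,c)$. By (R2), $\ell\ge\sqrt\lambda$ a.e. in $\Omega$. Since the limit is unique, the whole sequence converges. □

**Proof of Theorem 1.3 b).** We return to the original normalization, with $\Delta$ the Euclidean Laplacian. By Lemma 2.3, the pair $(\lambda^\delta-\delta,u^\delta)$ solves (1) with zero coercivity and source

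$$F^\delta=f+\delta\Delta u^\delta,\qquad\|F^\delta-f\|_{L^2}\le C\omega_f(\delta)\to0.$$

By the proof of part a), $\lambda^0$ is a function and $\lambda^\delta\to\lambda^0$ in $L^1(\Omega)$. By interpolation and Lemma 4.1, it remains to bound $F^\delta$ uniformly.

Outside the rays, $F^\delta=0$ a.e. On a.e. ray, $\theta=\operatorname{tr}(Y'Y^{-1})$ satisfies $\theta'\le C$ by (7), and $|F^\delta-\delta g^2\theta|\le C$ a.e.

Suppose the upper end of the ray lies in $\Omega$. Since $m\ge0$ vanishes there, $F^\delta\ge0$ on sets of positive measure arbitrarily close to that end. Hence $\delta\theta\ge-C$ along the whole ray. If the upper end lies on $\partial\Omega$, then $\theta\ge-C$, as in Lemma 4.1. The lower end gives $\delta\theta\le C$ in the same way. Thus $|F^\delta|\le C$. □

## 5 The case of an oscillating constraint

The exponent $1/2$ in Theorem 1.1 a) cannot be improved, even for constant reference data.

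**Proposition 5.1.** *Let $\Omega$ be the unit ball, $\delta=0$ and $f=g=1$, so that $u=1-|x|$ and $\lambda=|x|/d$. There is $c>0$ such that, for every small $\eta>0$, some Lipschitz function $\hat g$ satisfies $\|\hat g-g\|_{L^\infty}\le\eta$ and*

$$\|\hat\lambda-\lambda\|_*\ge c\sqrt\eta$$

*for every solution of (1) with data $(0,1,\hat g)$.*

*Proof.* Take a maximal $\varepsilon$-separated subset of the unit sphere, and let $\Sigma$ be the union of the radii ending at its points. Let $\psi=\min\{1,\operatorname{dist}(\cdot,\Sigma)\}$. Then $0\le\psi\le\varepsilon$ in $\Omega$, and $\int\lambda\psi\ge c_1\varepsilon$ with $c_1=c_1(d)>0$, because $d\ge2$.

For $K>1$ and $K\varepsilon^2\le1$, put $\hat G=\frac12+K\varepsilon\psi$. Then $1\le\hat g\le1+K\varepsilon^2$, and $\hat g=1$ on $\Sigma$.

Let $v$ be admissible for $\hat G$, and let $s=K^{-1/2}$. If $|x|\le1-s$, then $x$ can be joined to a point of $\Sigma$ of modulus $|x|+s$ by a segment of length at most $s+\varepsilon^2/s$. From there we follow $\Sigma$ to the boundary. If $|x|>1-s$, we go radially to the boundary. In both cases,

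$$v(x)\le1-|x|+C\big(K\varepsilon^2s+\varepsilon^2/s\big)\le1-|x|+C\sqrt K\varepsilon^2.$$

By (5) for the perturbed problem,

$$K\varepsilon\langle\hat\lambda,\psi\rangle\le V_0(\hat G)-V_0(\tfrac12)\le C\sqrt K\varepsilon^2.$$

Fix $K$ so large that $C/\sqrt K\le c_1/2$, and choose $\varepsilon$ by $\eta=K\varepsilon^2$. Then $\langle\lambda-\hat\lambda,\psi\rangle\ge c_1\varepsilon/2$, which is the assertion. □

## References

[1] Ambrosio, L.; *Lecture notes on optimal transport problems*, Lecture Notes in Math. **1812**, Springer (2003) 1–52.

[2] Azevedo, A.; Santos, L.; *Lagrange multipliers and transport densities*, J. Math. Pures Appl. **108** (2017) 592–611.

[3] Ball, J. M.; *A version of the fundamental theorem for Young measures*, Lecture Notes in Phys. **344**, Springer (1989) 207–215.

[4] Brezis, H.; *Multiplicateur de Lagrange en torsion élasto-plastique*, Arch. Rational Mech. Anal. **49** (1972) 32–40.

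[5] Brezis, H.; Stampacchia, G.; *Sur la régularité de la solution d'inéquations elliptiques*, Bull. Soc. Math. France **96** (1968) 153–180.

[6] Cordero-Erausquin, D.; McCann, R. J.; Schmuckenschläger, M.; *A Riemannian interpolation inequality à la Borell, Brascamp and Lieb*, Invent. Math. **146** (2001) 219–257.

[7] Delalande, A.; Mérigot, Q.; *Quantitative stability of optimal transport maps under variations of the target measure*, Duke Math. J. **172** (2023) 3321–3357.

[8] De Pascale, L.; Evans, L. C.; Pratelli, A.; *Integral estimates for transport densities*, Bull. London Math. Soc. **36** (2004) 383–395.

[9] De Philippis, G.; Figalli, A.; *Second order stability for the Monge–Ampère equation and strong Sobolev convergence of optimal transport maps*, Anal. PDE **6** (2013) 993–1000.

[10] Dweik, S.; *Lack of regularity of the transport density in the Monge problem*, J. Math. Pures Appl. (2019).

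[11] Dweik, S.; Santambrogio, F.; *Summability estimates on transport densities with Dirichlet regions on the boundary via symmetrization techniques*, ESAIM Control Optim. Calc. Var. **24** (2018) 1167–1180.

[12] Evans, L. C.; Gangbo, W.; *Differential equations methods for the Monge–Kantorovich mass transfer problem*, Mem. Amer. Math. Soc. **137** (1999), no. 653.

[13] Feldman, M.; McCann, R. J.; *Uniqueness and transport density in Monge's mass transportation problem*, Calc. Var. Partial Differential Equations **15** (2002) 81–113.

[14] Feldman, M.; McCann, R. J.; *Monge's transport problem on a Riemannian manifold*, Trans. Amer. Math. Soc. **354** (2002) 1667–1697.

[15] Klartag, B.; *Needle decompositions in Riemannian geometry*, Mem. Amer. Math. Soc. **249** (2017), no. 1180.

[16] Ladyzhenskaya, O. A.; Ural'tseva, N. N.; *Linear and quasilinear elliptic equations*, Academic Press, 1968.

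[17] Rodrigues, J. F.; Santos, L.; *Variational and quasi-variational inequalities with gradient type constraints*, arXiv:1809.02059.

[18] Šverák, V.; *New examples of quasiconvex functions*, Arch. Rational Mech. Anal. **119** (1992) 293–300.
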